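# Centered random shifts do not change what can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning from a changing population usually require the change to be slow, rare, or confined to a restricted family of distributions. We show that one qualitative condition can replace these requirements: the shifts have conditional mean zero. The shifts may be of any size, they may affect both covariates and outcomes, and the learner sees one observation per period. A function class is learnable in this model if and only if it is learnable from i.i.d. data, even though the benchmark is the best predictor for each period separately. For classes of VC dimension $d$, the minimax regret over $T$ periods is $d^{1/3}T^{2/3}$ up to a logarithmic factor, once $T$ exceeds a polynomial in $d$. With noise-free labels, the error after $m$ periods is $\tilde O(d^4/m)$. Recency-weighted empirical risk minimization does not achieve this: it can have constant excess risk in every period for a class of VC dimension two. We also obtain guarantees for regression, delayed outcomes, and assignment decisions.

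## 1 INTRODUCTION

A prediction system that stays in use for years serves a succession of different populations. Consider an agency that predicts employment outcomes in order to place asylum seekers. The people who arrive change, the labor market changes, and the best prediction rule changes with them. Every observation available for training comes from a population that has since moved on.

If the changes are arbitrary, no method can keep up. Learning theory therefore restricts them, most often by bounding the distance between successive distributions. The resulting guarantees weaken as that distance grows, and they say nothing when it is of constant order.

Bansak, Paulson, and Rothenhäusler (2024), motivated by the placement problem, proposed a restriction of another kind. They treat the shift as random and assume that it is *centered*: given the earlier shifts, its expectation is zero. They use this assumption to compare three particular predictors over three periods, with unlimited data in each period. Their broader thesis is that random change is a more workable model of social and economic data than adversarial change.

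This paper determines how far that thesis reaches. Centeredness does not limit the size of a shift, and it allows successive populations to be nearly disjoint. We ask: if the shifts are centered and nothing else is known about them, which prediction problems can be learned, and how fast?

### 1.1 Contributions

**Characterization.** The classes that can be learned under centered shifts are exactly those that can be learned without shift (Theorem 1). For classifiers, these are the classes of finite VC dimension. The learner competes with an oracle that knows the current population and chooses a new predictor in every period.

**Rates.** For classification, we give upper and lower bounds on the minimax regret that match up to a logarithmic factor at long horizons (Theorem 3). The learner needs no information about the strength of the shifts. With noise-free labels, we recover the i.i.d. rate $1/m$ up to logarithms and a polynomial in the dimension (Theorem 2).

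**Separations.** Refitting on recent data can fail in this model (Example 1). The characterization also fails if a shift may react to the latest observation, even when it remains centered (Example 2).

## 2 RELATED WORK

**Random distribution shift.** We take the centeredness assumption from Bansak et al. (2024). Later work derives optimal weights for empirical risk minimization (ERM) across datasets (Jeong and Rothenhäusler, 2024) and across time (Jeong et al., 2025), and combines random with systematic shifts (Jin and Rothenhäusler, 2026). These analyses concern finite-dimensional parameters under small, symmetric perturbations. We treat general function classes and assume neither smallness nor symmetry.

**Learning under drift.** When consecutive distributions are within distance $\Delta$, the optimal excess risk for VC dimension $d$ is of order $(d\Delta)^{1/3}$ (Barve and Long, 1997; Long, 1999). Refinements use class-dependent discrepancies (Mohri and Muñoz Medina, 2012), adapt to unknown drift (Mazzetto and Upfal, 2023), or measure the movement of the best predictor (Brock and Nagler, 2026). Besbes et al. (2015) obtain regret of order $V^{1/3}T^{2/3}$ under a variation budget $V$, and Slivkins and Upfal (2008) study bandits driven by Brownian motions of small volatility. In our model the discrepancy can be constant in every period, and the total variation can be of order $T$.

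**Learnability without identical distributions.** Against arbitrary data, learnability requires finite Littlestone dimension, which excludes even thresholds on the line (Littlestone, 1988; Dawid and Tewari, 2020). Finite VC dimension is known to suffice for exchangeable inputs (Pestov, 2010) and for smoothed adversaries (Haghtalab et al., 2021). Blanchard and Kpotufe (2025) and Blanchard et al. (2026) characterize learnability when each period's distribution must lie in a prescribed family. Centeredness is not a constraint of that form, because any distribution may occur in any period.

**Borrowed tools.** We use boosting by majority (Freund, 1995) and the reduction of Hopkins et al. (2022), which runs a noise-free learner on all labelings of an unlabeled sample. Restarting in blocks, and the block structure of our lower bound, follow Besbes et al. (2015). Example 2 uses Ramsey's theorem in the manner of Alon et al. (2019). The main new ingredient is the resampling argument in Lemma 1.

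## 3 SETUP

### 3.1 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be finite or countable sets. No bound below depends on their sizes. In period $t=1,\dots,T$, one unit $Z_t=(X_t,Y_t)$ is drawn from an unknown population $P_t$. Larger cohorts correspond to keeping $P_t$ fixed for several periods.

Fix a nonempty class $\mathcal F$ of functions $\mathcal X\to[0,1]$ and a loss $\ell:[0,1]\times\mathcal Y\to[0,1]$ that is $\beta$-Lipschitz in its first argument. The risk of $g$ in period $t$ is
$$R_t(g)=\sum_{x,y}P_t(x,y)\,\ell(g(x),y).$$
By *classification* we mean that $\mathcal F$ and $\mathcal Y$ are binary and $\ell(a,y)=|a-y|$. A prediction $a$ is then the probability of answering 1.

A learner, possibly randomized, knows $T$ and maps $Z_1,\dots,Z_{t-1}$ to a predictor $\hat f_t$, which need not belong to $\mathcal F$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mathbb E R_t(\hat f_t)-\phi_t\big),\qquad \phi_t=\mathbb E\Big[\inf_{f\in\mathcal F}R_t(f)\Big].$$
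The infimum is inside both the sum and the expectation. Thus the benchmark adapts at once to every realized shift.

Recall that $\mathcal F$ *$\gamma$-shatters* a finite set if there are levels $v(x)$ with the following property. For each binary labeling of the set, some $f\in\mathcal F$ has $f(x)\ge v(x)+\gamma$ where the label is 1 and $f(x)\le v(x)-\gamma$ where it is 0. The largest size of such a set is the *fat-shattering dimension* at scale $\gamma$. For binary classes and $\gamma\le 1/2$ it equals the VC dimension. Throughout, $c$ and $C$ denote positive universal constants.

### 3.2 Alternative approaches

We consider two ways of using the past.

1. The *refitting approach* minimizes $\sum_{s<t}v_s\,\ell(f(X_s),Y_s)$ over $\mathcal F$, with weights $0\le v_1\le\dots\le v_{t-1}$. It includes pooling, sliding windows, and exponential discounting.
2. The *shortlist approach* uses the covariates in one block of periods to build a finite list of predictors. During the next block it chooses among them by exponential weights.

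The difficulty in the second approach lies in building the list. For each $f\in\mathcal F$, the list should contain a predictor that is close to $f$ on *future* populations. Closeness on past data does not ensure this.

## 4 LEARNING UNDER CENTERED SHIFTS

We model $P_1,\dots,P_T$ as random and write $S_t=P_{t+1}-P_t$. The initial population is arbitrary.

**Assumption 1 (Centered shifts).** $\mathbb E[S_t\mid P_1,\dots,P_t]=0$ for every $t<T$.

**Assumption 2 (Exogenous shifts).** Given the entire path $(P_1,\dots,P_T)$, the observations are independent and $Z_t\sim P_t$.

We call a model satisfying both assumptions a *centered environment*. The martingale here is the sequence of populations, not the observations or their losses. Assumption 2 says that the populations evolve without regard to which units happened to be sampled.

Bansak et al. (2024) center the conditional law of the outcomes given $X$ and leave the covariate law free. We center the joint law. The two formulations agree when the covariate law is fixed. Some condition on the covariates is needed for guarantees that do not depend on $|\mathcal X|$, since arbitrary covariate shift includes adversarial online learning.

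**Theorem 1 (Characterization).** *The following are equivalent.*

*(i) $\mathcal F$ has finite fat-shattering dimension at every scale $\gamma>0$.*

*(ii) For every Lipschitz loss, there are learners with $\mathrm{Reg}_T/T\to0$ uniformly over all centered environments.*

*(iii) For binary outcomes and absolute loss, there are learners with $\mathrm{Reg}_T/T\to0$ uniformly over all i.i.d. environments.*

All proofs are in Appendix A. Condition (i) is the classical condition for i.i.d. learning (Alon et al., 1997). The new implication is that it gives (ii). Two separate mechanisms are involved.

The first explains why the moving benchmark is within reach. A predictor fixed at time $t$ has the same expected risk in all later periods. Hence $\phi_t$ is nonincreasing, and its total decline
$$L=\phi_1-\phi_T$$
lies in $[0,1]$. Always using the predictor that was best $w$ periods ago costs at most $wL$ over the whole horizon, however far the populations travel.

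The second mechanism explains why a good shortlist exists. This is standard when the covariate law is fixed, but not when the population can move into regions that earlier samples barely touched. Suppose that the value of a target function at the next observation could not be predicted. By centeredness, any past observation can play the role of the next observation in an alternative future. We move to that future and redraw the target given the data, which randomizes its value at this one point. We then repeat the operation at earlier and earlier observations, and show that values already randomized survive the later redraws. The final function fits random values on points chosen in advance, which contradicts (i).

### 4.1 Rates for classification

With noise-free labels, there is a guarantee for each individual period.

**Theorem 2 (Noise-free labels).** *Let $\mathcal F$ be a binary class of VC dimension $d\ge1$. There is a learner such that, in every centered environment in which $Y=f(X)$ for a fixed unknown $f\in\mathcal F$, and for every $m\ge1$,*
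$$\mathbb E R_{m+1}(\hat f_{m+1})\le C\,\frac{d^4\log(ed)\log^2(em)}{m}.$$

The expected total number of mistakes is therefore polylogarithmic in $T$. In the general case, the outcome relationship shifts as well.

**Theorem 3 (Minimax regret).** *Consider classification with a class of VC dimension $d$, where $1\le d\le T$. Put $\lambda=\log(eT)$ and $M=d^4\lambda^3$.*

*(a) There is a single learner such that, in every centered environment,*
$$\mathrm{Reg}_T\le C\Big[\underbrace{\sqrt{d\lambda T}}_{\text{sampling}}+\underbrace{(d\lambda L)^{1/3}T^{2/3}}_{\text{tracking}}+\underbrace{\sqrt{MLT}+M\lambda}_{\text{building the lists}}\Big].$$

*(b) For every $L_0\in[0,1]$ and every learner, there is a centered environment with $L\le L_0$ in which*
$$\mathrm{Reg}_T\ge c\big[\sqrt{dT}+(dL_0)^{1/3}T^{2/3}\big].$$

If $T\ge d^{10}\lambda^7$, the first two terms in (a) dominate. The bounds then match up to a factor $C\sqrt\lambda$, for every class and every $L_0$. In particular, the minimax regret over all centered environments is $\tilde\Theta(d^{1/3}T^{2/3})$. Centered shifts of unlimited size thus give the same exponent as adversarial shifts of *bounded total variation*.

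The environment in (b) has a fixed covariate law. Viewed as a sequence of cohorts, it also satisfies the symmetry assumption of Bansak et al. (2024): the shift in a conditional probability $p$ has variance $\kappa p(1-p)$. That assumption therefore does not improve the worst-case rate.

### 4.2 Comparison with refitting

Without shift, ERM learns every class of finite VC dimension. Under centered shifts this is no longer so.

**Example 1 (Refitting fails).** Let $\mathcal X$ be the set of strings of length $T$ over an alphabet of size $2T$. Let $\mathcal F$ consist of the zero function and, for each prefix, the indicator of the strings that begin with it. This class has VC dimension at most two. Draw a uniform string $\xi$. Under $P_t$, let $X$ be uniform among the strings beginning with $\xi_1\cdots\xi_{t-1}$, and let $Y\sim\mathrm{Bernoulli}(1/4)$ independently.

This environment is centered. In every period $t\ge3$, the refitting approach with $v_{t-2}>0$ has expected excess risk at least $1/64$. This holds for every tie-breaking rule, even if the weights are chosen from the data.

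Here the best predictor never changes. Refitting overfits on a set that is negligible for most past populations and contains all future ones.

### 4.3 Shifts that react to the data

Assumption 2 cannot be dropped.

**Example 2 (Reactive shifts).** Require only that, given $P_1,\dots,P_t$ and $Z_1,\dots,Z_{t-1}$, the observation $Z_t$ has law $P_t$ and the shift $S_t$ has mean zero. This permits $S_t$ to be correlated with $Z_t$. For thresholds on $\mathbb N$ with noise-free labels, every learner then has worst-case regret at least $T/2$.

In both models the observations are conditionally identically distributed in the sense of Berti et al. (2004). That property alone is therefore not enough for Theorem 1.

## 5 APPLICATIONS

The placement problem involves real-valued outcomes, long waits before they are measured, and feedback only for the chosen location. The next result treats each feature in turn, with $\lambda$ and $M$ as in Theorem 3 and $1\le d\le T$.

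**Corollary 1.** *The following hold uniformly over centered environments.*

*(a) **Regression.** Let $\mathcal Y\subset[0,1]$ and $\ell(a,y)=(a-y)^2$. Let $d$ be the VC dimension of the functions $(x,u)\mapsto\mathbf 1\{f(x)\ge u\}$, $f\in\mathcal F$. Some learner has $\mathrm{Reg}_T\le C(\sqrt{MLT}+M\lambda)$. The minimax regret is at least $c\sqrt T$ already for the class of constant functions.*

*(b) **Delayed outcomes.** If each outcome is revealed $D<T$ periods late, any learner for horizon $T-D$ without delay yields a learner with regret at most $\mathrm{Reg}_{T-D}+D$.*

*(c) **Assignment.** Each unit has potential outcomes $Y(1),\dots,Y(K)\in[0,1]$. The learner sees $X_t$, picks a location $j$, observes only $Y_t(j)$, and loses $1-Y_t(j)$. Let $\Pi$ be a class of policies, and let $d$ be the VC dimension of the functions $(x,j)\mapsto\mathbf 1\{\pi(x)=j\}$, $\pi\in\Pi$. Against the best policy in $\Pi$ for each period, some learner has regret at most*
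$$C\big[(Kd\lambda)^{1/3}T^{2/3}+\sqrt{KMT}+KM\lambda\big].$$

Part (b) bears on the value of short-term proxies. Over a long deployment, the cost of waiting for the outcome is additive. If $D=O(T^{2/3})$, then even a perfect and immediate proxy cannot improve the exponent of the minimax regret for classification.

## 6 CONCLUSIONS, LIMITATIONS, AND BROADER IMPACT

Centered, exogenous shifts leave the set of learnable classes unchanged, whatever their size. They change the minimax regret for classification from order $T^{1/2}$ to order $T^{2/3}$, and they can defeat the usual practice of refitting on recent data.

The results have several limitations. The rule in Lemma 1 comes from a minimax theorem, and we give no efficient algorithm for it. We do not know whether the factor $d^4$ can be reduced to $d$. All guarantees are in expectation, and except for Theorem 2 they concern cumulative performance.

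Finally, Assumption 1 excludes predictable trends, and Assumption 2 excludes feedback from sampled units to the population. Both can occur in public programs, and both should be examined before these guarantees are relied on there.

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4).

Alon, N., Livni, R., Malliaris, M., and Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Bansak, K., Paulson, E., and Rothenhäusler, D. (2024). Learning under random distributional shifts. *AISTATS*. arXiv:2306.02948.

Barve, R. and Long, P. (1997). On the complexity of learning from drifting distributions. *Information and Computation*, 138(2).

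Berti, P., Pratelli, L., and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. *Annals of Probability*, 32(3).

Besbes, O., Gur, Y., and Zeevi, A. (2015). Non-stationary stochastic optimization. *Operations Research*, 63(5).

Blanchard, M. and Kpotufe, S. (2025). Distributionally-constrained adversaries in online learning. arXiv:2506.10293.

Blanchard, M., Shetty, A., and Rakhlin, A. (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

Brock, T. and Nagler, T. (2026). Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Dawid, A. P. and Tewari, A. (2020). On learnability under general stochastic processes. arXiv:2005.07605.

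Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1).

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2).

Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.

Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. *COLT*.

Jeong, Y., Johari, R., Rothenhäusler, D., and Fox, E. (2025). Optimal empirical risk minimization under temporal distribution shifts. arXiv:2507.13287.

Jeong, Y. and Rothenhäusler, D. (2024). Out-of-distribution generalization under random, dense distributional shifts. arXiv:2404.18370.

Jin, Y. and Rothenhäusler, D. (2026). Augmented inverse hybrid weighting: Robust inference under deterministic and random distribution shifts. arXiv:2608.00701.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4).

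Long, P. (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37(3).

Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*. arXiv:2305.02252.

Mohri, M. and Muñoz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. *ALT*.

Pestov, V. (2010). Predictive PAC learnability: A paradigm for learning from exchangeable input data. arXiv:1006.1129.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1).

Slivkins, A. and Upfal, E. (2008). Adapting to a changing environment: The Brownian restless bandits. *COLT*.

## A PROOFS

### A.1 Conventions and standard facts

We write $Qg$ for the mean of $g$ under $Q$, and $X_{1:t}$ for $(X_1,\dots,X_t)$.

Since $\mathcal X$ is countable, $\mathcal F$ has a countable subclass that is dense under pointwise convergence. By dominated convergence, passing to it changes neither $\phi_t$ nor the worst-case error of a learner in Theorem 2. We therefore assume that $\mathcal F$ is countable. All random objects then lie in Polish spaces, so regular conditional distributions exist.

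Let $\mathcal I_t$ be generated by $P_{1:t}$, $Z_{1:t-1}$, and the learner's independent randomization. By Assumption 2, $Z_{1:t}$ is independent of the later populations given $P_{1:t}$. Assumption 1 then gives
$$Z_s\mid\mathcal I_t\sim P_t\quad(s\ge t),\qquad\qquad Z_s\mid(\mathcal I_t,Z_t)\sim P_t\quad(s>t).\tag{1}$$
Applying (1) to a near-minimizer of $R_t$ shows that $\phi_{t+1}\le\phi_t$.

Let $N(\gamma,n)$ be the least number such that, for any $n$ points, $\mathcal F$ can be partitioned into at most that many cells within which functions differ by at most $\gamma$ at each point. Put
$$r(n)=\inf_{\gamma\ge0}\Big\{\gamma+\sqrt{2\log N(\gamma,n)/n}\Big\}.$$
We use four standard facts.

**(F1)** Under condition (i) of Theorem 1, $\log N(\gamma,n)=O(\log^2n)$ for every $\gamma>0$ (Alon et al., 1997), so $r(n)\to0$. For a binary class of VC dimension $d\ge1$, we have $N(0,n)\le(en)^d$, and $N(0,n)\le(en/d)^d$ when $n\ge d$ (Sauer, 1972).

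**(F2)** If each of $V_1,\dots,V_N$ is a sum of $n$ martingale differences bounded by 1 in absolute value, then $\mathbb E\max_jV_j\le\sqrt{2n\log N}$. By symmetrization, for independent $X_s\sim Q_s$ and any fixed $f_0$,
$$\mathbb E\sup_{g\in\mathcal F}\frac1n\sum_{s=1}^n\Big(Q_s|g-f_0|-|g-f_0|(X_s)\Big)\le2r(n).\tag{2}$$
The $Q_s$ need not be identical.

**(F3)** Consider $N$ experts and a fixed sequence of $n$ rounds with losses in $[0,1]$. Randomized exponential weights has expected regret at most $\sqrt{n\log N}$ to the best expert. For squared loss on $[0,1]$, the weighted average has regret at most $2\log N$ (Cesa-Bianchi and Lugosi, 2006, Chapters 2–4). With $K$ actions and bandit feedback, Exp4 has expected regret at most $C\sqrt{nK\log(N+1)}$ (Auer et al., 2002).

**(F4)** Consider a real function on the product of a compact convex set and a convex set. If it is convex and continuous in the first argument and concave in the second, then $\min\sup=\sup\min$ (Fan, 1953).

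### A.2 Predicting the next value of a target function

An *$m$-scenario* is a random tuple $\Omega=(f,Q_{1:m+1},X_{1:m+1})$ such that:

- $f\in\mathcal F$, and the distributions $Q_t$ on $\mathcal X$ satisfy $\mathbb E[Q_{t+1}\mid f,Q_{1:t}]=Q_t$;
- given $(f,Q_{1:m+1})$, the $X_t$ are independent with $X_t\sim Q_t$.

Property (1) holds for scenarios, with $f$ included in the conditioning.

Fix $\gamma\ge0$ with $N(\gamma,m)<\infty$. For each $x_{1:m}$, fix a partition as in the definition of $N(\gamma,m)$, and let $\mathrm{cell}(f,x_{1:m})$ be the index of the cell containing $f$. The *observation* of a scenario is
$$O(\Omega)=\big(X_{1:m},\ \mathrm{cell}(f,X_{1:m}),\ X_{m+1}\big).$$
For a binary class and $\gamma=0$, we take the cells to be the possible label vectors. The observation is then a labeled sample together with a test point.

**Lemma 1.** *Let $m=kn$ for positive integers $k$ and $n$. There is a map $A$ from observations to $[0,1]$ such that, in every $m$-scenario,*
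$$\mathbb E\,|A(O)-f(X_{m+1})|\le r(k)+k\big(2r(n)+\gamma\big).$$

*Proof.* **Step 1: reduction to a known law.** There are countably many observations, so the maps $A$ form a compact, convex, metrizable set under pointwise convergence. The expected error is convex in $A$, and continuous by dominated convergence. It is linear in the law of the scenario, and a mixture of scenario laws is a scenario law. By (F4), it suffices to fix a law $\mathbb P$ and bound its Bayes error
$$\rho=\mathbb E\,\rho(O),\qquad\rho(o)=\min_{a\in[0,1]}\mathbb E\big[\,|a-f(X_{m+1})|\ \big|\ O=o\big].$$

**Step 2: two operations that preserve $\mathbb P$.** Let $\Omega\sim\mathbb P$.

To *redraw* $\Omega$, sample a new scenario from $\mathbb P(\,\cdot\mid O=O(\Omega))$. The result has law $\mathbb P$ and the same points $X_{1:m+1}$. Its target is within $\gamma$ of the old target at each of $X_1,\dots,X_m$.

For $t\le m$, let $H_t=(f,Q_{1:t},X_{1:t-1})$. To *branch $\Omega$ at $t$*, sample
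$$\Omega'\sim\mathbb P\big(\,\cdot\mid H_t=H_t(\Omega),\ X_{m+1}=X_t(\Omega)\big).$$
By (1), the pairs $(H_t,X_t)$ and $(H_t,X_{m+1})$ have the same law under $\mathbb P$. Hence the operation is well defined and $\Omega'\sim\mathbb P$. Moreover, $\Omega'$ depends on $\Omega$ only through $(H_t,X_t)$, and it has the same $Q_t$. The second part of (1) therefore gives
$$X_s(\Omega)\mid\Omega'\ \sim\ Q_t(\Omega')\qquad\text{for each }s>t.\tag{3}$$

**Step 3: a chain of scenarios.** Split $\{1,\dots,m\}$ into windows
$$W_i=\{(k-i)n+1,\dots,(k-i+1)n\},\qquad i=1,\dots,k,$$
so that $W_1$ is the latest. Draw $\Omega_0\sim\mathbb P$ and times $t_i$ uniform on $W_i$, all independently. For $i=1,\dots,k$, using fresh randomness each time,

- obtain $\Omega_i'$ by branching $\Omega_{i-1}$ at $t_i$;
- obtain $\Omega_i$ by redrawing $\Omega_i'$.

Each scenario in the chain has law $\mathbb P$ conditionally on $t_{1:k}$. In particular, $\Omega_i'$ is independent of $t_i$.

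Let $f_i$ be the target of $\Omega_i$. The target of $\Omega_i'$ is $f_{i-1}$. Branching at $t$ preserves the points before $t$, redrawing preserves all points, and $t_1>\dots>t_k$. Consequently the test point of $\Omega_i$ is
$$u_i:=X_{m+1}(\Omega_i)=X_{t_i}(\Omega_{i-1})=X_{t_i}(\Omega_0).$$
All of $u_1,\dots,u_k$ are thus determined before the first operation. Put $b_i=f_i(u_i)$. We bound
$$E^*=\frac1k\sum_{i=1}^k\mathbb E\,|f_k(u_i)-b_i|$$
from above and from below.

**Step 4: the final target retains the earlier values.** Let $\eta=2r(n)+\gamma$ and
$$\delta_i=\frac1n\sum_{s\in W_i}\mathbb E\,|f_k-f_i|\big(X_s(\Omega_i)\big),$$
so that $\delta_k=0$. Fix $i\ge2$ and an index $s$ with $\max W_i<s\le m+1$.

The function $f_k$ is generated from $\Omega_i'$ using only $t_{i+1},\dots,t_k$ and fresh randomness. These are independent of $(\Omega_{i-1},t_i,\Omega_i')$. This has two consequences. First, by (3), the law of $X_s(\Omega_{i-1})$ given $(t_i,\Omega_i',f_k)$ is $Q_{t_i}(\Omega_i')$. Second, $t_i$ is independent of the pair $(\Omega_i',f_k)$. Since $f_{i-1}$ is a component of $\Omega_i'$, we obtain
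$$\mathbb E\,|f_k-f_{i-1}|\big(X_s(\Omega_{i-1})\big)=\mathbb E\,\frac1n\sum_{t\in W_i}Q_t(\Omega_i')\,|f_k-f_{i-1}|.$$

Now apply (2) within $\Omega_i'\sim\mathbb P$, conditionally on its target and its path. Because (2) bounds a supremum over $\mathcal F$, it covers $f_k$ however $f_k$ depends on the sample. The right side above is therefore at most
$$2r(n)+\mathbb E\,\frac1n\sum_{t\in W_i}|f_k-f_{i-1}|\big(X_t(\Omega_i')\big).$$
The points $X_t(\Omega_i')$ equal $X_t(\Omega_i)$, and $|f_i-f_{i-1}|\le\gamma$ at those with $t\le m$. Hence
$$\mathbb E\,|f_k-f_{i-1}|\big(X_s(\Omega_{i-1})\big)\le\delta_i+\eta.\tag{4}$$
Averaging (4) over $s\in W_{i-1}$ gives $\delta_{i-1}\le\delta_i+\eta$, and so $\delta_i\le(k-i)\eta$. Taking $s=m+1$ in (4) gives $\mathbb E|f_k(u_{i-1})-b_{i-1}|\le k\eta$. Since $f_k(u_k)=b_k$, we conclude that $E^*\le k\eta$.

**Step 5: no member of $\mathcal F$ fits these values well.** Let $\mathcal H_i$ be generated by $t_{1:k}$ and the chain up to and including $\Omega_i'$. Then $u_{1:k}$ is $\mathcal H_1$-measurable, and $b_1,\dots,b_{i-1}$ are $\mathcal H_i$-measurable. By the definition of redrawing, every $\mathcal H_i$-measurable $a\in[0,1]$ satisfies
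$$\mathbb E\big[\,|a-b_i|\ \big|\ \mathcal H_i\big]\ge\rho\big(O(\Omega_i')\big).$$
Fix $\gamma'\ge0$ with $N=N(\gamma',k)<\infty$. As a function of $u_{1:k}$ alone, choose vectors $a^1,\dots,a^N\in[0,1]^k$ such that the values of each $g\in\mathcal F$ on $u_{1:k}$ are within $\gamma'$ of one of them in every coordinate. The variables
$$V_j=\sum_{i=1}^k\Big(\mathbb E\big[\,|a_i^j-b_i|\ \big|\ \mathcal H_i\big]-|a_i^j-b_i|\Big)$$
are sums of martingale differences bounded by 1, and
$$\sum_{i=1}^k|f_k(u_i)-b_i|\ \ge\ \sum_{i=1}^k\rho\big(O(\Omega_i')\big)-\max_jV_j-k\gamma'.$$
Take expectations, use (F2), and optimize over $\gamma'$. This gives $E^*\ge\rho-r(k)$. Together with Step 4, it follows that $\rho\le r(k)+k\eta$. ∎

### A.3 Proof of Theorem 2

The theorem is the case of a nonrandom target in the following lemma.

**Lemma 2.** *Let $\mathcal F$ be binary with VC dimension $d\ge1$. For every $m\ge1$ there is a map $G_m:\mathcal X^m\times\{0,1\}^m\times\mathcal X\to[0,1]$ such that, in every $m$-scenario,*
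$$\mathbb E\,\big|G_m(X_{1:m},f(X_{1:m}),X_{m+1})-f(X_{m+1})\big|\le\varepsilon_m:=C\,\frac{d^4\log(ed)\log^2(em)}{m}.$$

*Proof.* **Step 1: a weak rule.** By (F1), we can choose $k=O(d)$ with $r(k)\le1/16$, and then $n=O(d^3\log(ed))$ with $2k\,r(n)\le1/16$. Apply Lemma 1 with $\gamma=0$ and round its output to $\{0,1\}$, which at most doubles the error. This gives a binary rule with error at most $1/4$ in every $m_0$-scenario, where $m_0=O(d^4\log(ed))$. On label vectors inconsistent with $\mathcal F$, let the rule output 0.

**Step 2: reweighting.** Let $n$ now be arbitrary. Consider an $n$-scenario in which $f$ and $Q_1$ are nonrandom, and fix $h:\mathcal X\to[0,1]$. Retain each $X_t$, $t\le n$, with probability $h(X_t)$, using independent coins. Let $\nu_t$ count the points retained up to time $t$. If $\nu_n\ge m_0$, let $g$ be the classifier that the weak rule produces from the first $m_0$ retained points and their labels. Otherwise let $g=0$. We claim that
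$$\mathbb E\Big[h(X_{n+1})\Big(\mathbf 1\{g(X_{n+1})\ne f(X_{n+1})\}-\tfrac14\Big)\Big]\le\frac{m_0}{n}.\tag{5}$$

First consider the event that too few points are retained. For every $t\le n$, (1) gives
$$\mathbb E\big[h(X_{n+1})\mathbf 1\{\nu_n<m_0\}\big]\le\mathbb E\big[h(X_{n+1})\mathbf 1\{\nu_{t-1}<m_0\}\big]=\Pr(X_t\text{ is retained},\ \nu_{t-1}<m_0).$$
The probabilities on the right sum over $t$ to at most $m_0$. Hence the left side is at most $m_0/n$.

For the complementary event, let $q_t=Q_th$, which is a nonnegative martingale. If $q_1=0$, then (5) is trivial. Otherwise, change measure by the density $q_{n+1}/q_1$, and write $\tilde{\mathbb E}$ for the new expectation. The density depends only on the path, so the law of the data given the path is unchanged. Under the new measure, every $q_t$ is positive almost surely. The distributions $\tilde Q_t(x)=h(x)Q_t(x)/q_t$ form a martingale, since
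$$\tilde{\mathbb E}[\tilde Q_{t+1}\mid Q_{1:t}]=\mathbb E[q_{t+1}\tilde Q_{t+1}\mid Q_{1:t}]/q_t=\tilde Q_t.$$

The retained times and points can be generated as follows. Take independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, independent of the path. Retain time $t$ if $U_t\le q_t$, and draw its point independently from $\tilde Q_t$. Let $\tau_j$ be the $j$th retained time, or $n+1$ if there is none. These are ordered stopping times for the filtration $\sigma(U_{1:n},Q_{1:t})$. By optional sampling,
$$\tilde Q_{\tau_1},\ \dots,\ \tilde Q_{\tau_{m_0}},\ \tilde Q_{n+1}$$
is a martingale. Together with $f$ and conditionally independent draws from these distributions, it forms an $m_0$-scenario. When $\nu_n\ge m_0$, its first $m_0$ draws can be taken to be the retained points. Step 1 therefore gives
$$\tilde{\mathbb E}\big[\mathbf 1\{\nu_n\ge m_0\}\,\tilde Q_{n+1}(g\ne f)\big]\le\tfrac14.$$
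Undoing the change of measure, we obtain
$$\mathbb E\big[\mathbf 1\{\nu_n\ge m_0\}\,h(X_{n+1})\mathbf 1\{g(X_{n+1})\ne f(X_{n+1})\}\big]\le\tfrac14q_1=\tfrac14\mathbb E\,h(X_{n+1}).$$
This proves (5).

**Step 3: boosting.** Let $J=\lceil8\log(em)\rceil$. We may assume $m\ge J$, since the bound is otherwise trivial. Use $J$ consecutive blocks of length $n=\lfloor m/J\rfloor$. Block $j$ produces a classifier $g_j$. Let $e_j(x)$ be the number of $g_1,\dots,g_j$ that disagree with $f$ at $x$, and define
$$\psi_j(a)=\Pr\big(a+\mathrm{Binomial}(J-j,\tfrac14)\ge J/2\big).$$
In block $j$, run Step 2 with
$$h_j(x)=\psi_j(e_{j-1}(x)+1)-\psi_j(e_{j-1}(x))\in[0,1].$$
The learner can evaluate $h_j$ at any labeled point. Since $\psi_{j-1}(a)=\frac14\psi_j(a+1)+\frac34\psi_j(a)$, we have
$$\psi_j(e_j(x))-\psi_{j-1}(e_{j-1}(x))=h_j(x)\big(\mathbf 1\{g_j(x)\ne f(x)\}-\tfrac14\big).$$
Condition on $f$, the path up to the first period of block $j$, and the earlier points and coins. By (5), the right side has expectation at most $m_0/n$ at $x=X_{jn+1}$. By (1), it has the same expectation at $x=X_{m+1}$. Summing over $j$ and using Hoeffding's inequality gives
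$$\Pr\big(e_J(X_{m+1})\ge J/2\big)\le\psi_0(0)+\frac{Jm_0}{n}\le e^{-J/8}+\frac{2J^2m_0}{m}.$$
This bounds the error of the majority vote of $g_1,\dots,g_J$. Let $G_m$ be that vote averaged over the retention coins. ∎

### A.4 From shortlists to regret

An *$(m,N,\varepsilon)$-shortlist* maps $X_{1:m}$, and possibly independent randomization, to a list of at most $N$ predictors. We require that some member $g$ of the list, selected using $f$ and the same inputs, satisfies $\mathbb E|g-f|(X_{m+1})\le\varepsilon$ in every $m$-scenario.

Lemma 1 gives a shortlist by listing one predictor for each cell. Lemma 2 gives an $(m,(em)^d,\varepsilon_m)$-shortlist by listing one predictor for each labeling of $X_{1:m}$ realized by $\mathcal F$.

**Lemma 3.** *Let $I$ be an interval of periods starting at $s>m$. Build an $(m,N,\varepsilon)$-shortlist from $X_{s-m},\dots,X_{s-1}$. During $I$, run an algorithm whose expected regret to the list is at most $\mathcal E$. Then*
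$$\sum_{t\in I}\big(\mathbb ER_t(\hat f_t)-\phi_t\big)\le\mathcal E+\beta\varepsilon|I|+\sum_{t\in I}(\phi_{s-m}-\phi_t).$$
*For disjoint intervals that each satisfy $m+|I|\le\Lambda$, the last terms sum to at most $\Lambda L$.*

*Proof.* Fix $\zeta>0$, and let $f$ be the first member of $\mathcal F$ whose risk under $P_{s-m}$ is within $\zeta$ of the infimum. This $f$, the covariate laws in periods $s-m,\dots,s$, and the corresponding covariates form an $m$-scenario. Let $g$ be the member of the list selected for $f$.

Both $f$ and $g$ are $\mathcal I_s$-measurable, and $f$ is $\mathcal I_{s-m}$-measurable. For $t\in I$, (1) gives
$$\mathbb E|g-f|(X_t)=\mathbb E|g-f|(X_s)\le\varepsilon,\qquad\mathbb E\,\ell(f(X_t),Y_t)=\mathbb ER_{s-m}(f)\le\phi_{s-m}+\zeta.$$
Compare the learner with $g$, use the Lipschitz property, and let $\zeta\to0$. This proves the first claim.

For the second, expand each $\phi_{s-m}-\phi_t$ into the nonnegative increments $\phi_j-\phi_{j+1}$. A given increment appears only for periods with $j<t\le j+\Lambda$, and the increments sum to $L$. ∎

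### A.5 Proof of Theorem 1

*(i) implies (ii).* Fix $\varepsilon>0$. Since $r(n)\to0$, we can choose $k$, and then $n$ and $\gamma>0$, so that the bound in Lemma 1 is at most $\varepsilon$. This gives an $(m,N,\varepsilon)$-shortlist with $m$ and $N$ independent of $T$. Predict arbitrarily in the first $m$ periods. Then apply Lemma 3 on consecutive blocks of length $w=\lceil\sqrt T\rceil$. By (F3),
$$\mathrm{Reg}_T\le m+(T/w+1)\sqrt{w\log N}+\beta\varepsilon T+m+w=\beta\varepsilon T+o(T),$$
uniformly over centered environments. Letting $\varepsilon$ decrease slowly with $T$ proves (ii).

*(ii) implies (iii).* An i.i.d. environment is centered.

*(iii) implies (i).* Suppose $\mathcal F$ $\gamma$-shatters sets of every size $q$. Let $X$ be uniform on such a set, and let $Y=\sigma(X)$ for a uniformly random labeling $\sigma$. Averaged over $\sigma$, the best risk in $\mathcal F$ is at most $1/2-\gamma$. At a point not seen before, any learner has average loss $1/2$. Hence some $\sigma$ gives $\mathrm{Reg}_T\ge T(\gamma-T/(2q))$. Letting $q\to\infty$ contradicts (iii). ∎

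### A.6 Proof of Theorem 3

*(a)* Fix a power of two $w\le T$, and predict arbitrarily in period 1. Divide the remaining periods into blocks, where a block starting at $s$ has length $m=\min(s-1,w)$ and the last block is truncated at $T$. On each block, apply Lemma 3 with the shortlist of Lemma 2 built from the preceding $m$ covariates.

There are at most $T/w+\log_2w$ blocks, and the square roots of their lengths sum to at most $4T/\sqrt w$. Each list has logarithmic size at most $d\lambda$, and $m\varepsilon_m\le CM$. Therefore
$$\mathrm{Reg}_T\le C\Big[T\sqrt{d\lambda/w}+M(T/w+\lambda)+wL\Big].\tag{6}$$
The stated bound follows when $w$ is within a factor two of
$$\min\Big\{T,\ \max\big\{(d\lambda)^{1/3}(T/L)^{2/3},\ \sqrt{MT/L}\big\}\Big\},$$
which is read as $T$ if $L=0$. To avoid using $L$, run the learners for all powers of two up to $T$ and combine them by exponential weights. By (F3), this adds at most $C\sqrt{T\lambda}$.

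*(b)* Put
$$B=\max\big\{1,\lfloor(L_0^2T/d)^{1/3}\rfloor\big\},\qquad w=\lfloor T/B\rfloor,\qquad\Delta=\tfrac18\sqrt{d/w}.$$
Then $w\ge d$, $Bw\ge T/2$, and $\Delta\le1/8$. Also $(B-1)\Delta\le L_0/4$. This is trivial for $B=1$, and otherwise follows from $B\Delta\le\frac18\sqrt{2dB^3/T}$.

Let $X$ be uniform on $d$ shattered points. Keep the population fixed within each of $B$ blocks of length $w$, and leave it unchanged after the last block. Independently for each point $x$, let $p=P_t(Y=1\mid X=x)$ evolve as follows. It starts at $1/2+\sigma\Delta$ for a uniform sign $\sigma$. At a block boundary, with probability $2\Delta$ it jumps to $1/2+\sigma/2$ and is absorbed there. Otherwise $\sigma$ is replaced by a fresh uniform sign.

The change in $p$ has conditional mean zero and conditional variance $2\Delta\,p(1-p)$. Thus the environment is centered and has the symmetry property stated after the theorem. The class contains the Bayes rule on the $d$ points, so
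$$L=(\tfrac12-\Delta)\big(1-(1-2\Delta)^{B-1}\big)\le(B-1)\Delta\le L_0.$$
In each block, a given point is unabsorbed with probability at least $1-2(B-1)\Delta\ge1/2$.

Fix a block and a point $x$. Condition on the earlier blocks, on the current states of the other points, and on $x$ being unabsorbed. The current sign at $x$ is uniform. The two corresponding laws of the block's data have Kullback–Leibler divergence
$$\frac wd\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac wd\cdot\frac{8\Delta^2}{1-2\Delta}\le\frac16.$$
By Pinsker's inequality, their total variation distance is below $1/2$. In each period of the block, the learner therefore disagrees with the Bayes label at $x$ with probability at least $1/4$, at cost $2\Delta$.

Averaging over $x$, the expected excess risk is at least $\Delta/4$ in each period of each block. It is nonnegative in the remaining periods. Hence
$$\mathrm{Reg}_T\ge Bw\Delta/4\ge\sqrt{dBT}/64.$$
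The claim follows from $B\ge\frac12\max\{1,(L_0^2T/d)^{1/3}\}$. ∎

### A.7 Proof of Corollary 1

*(a)* Attach to each covariate an independent variable uniform on $\{1/T,2/T,\dots,1\}$. The augmented covariate laws still form a martingale. Build the shortlist of Lemma 2 for the binary functions $\mathbf 1\{f(x)\ge u\}$, and average each member over $u$. The average of $\mathbf 1\{f(x)\ge u\}$ is within $1/T$ of $f(x)$. We thus obtain an $(m,(em)^d,\varepsilon_m+1/T)$-shortlist for $\mathcal F$.

Use the blocks of Section A.6 and the squared-loss bound in (F3). This gives $\mathrm{Reg}_T\le C[M(T/w+\lambda)+wL]$. Taking $w$ of order $\min\{T,\sqrt{MT/L}\}$ proves the upper bound. Combining the powers of two adds at most $C\lambda$.

For the lower bound, let $w=\lceil\sqrt T\rceil$, $\Delta=1/(8\sqrt w)$, and $Y\sim\mathrm{Bernoulli}(p)$. Start from $p=1/2$. At the beginning of each block of length $w$, add a uniform $\pm\Delta$ to $p$, stopping permanently once $|p-1/2|\ge1/4$. There are at most $w$ blocks. By Kolmogorov's inequality, the walk stops with probability at most $16w\Delta^2=1/4$.

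Given that it has not stopped, the two possible values in the next block lie in $[1/8,7/8]$. The corresponding laws of the block's data have divergence at most $w(2\Delta)^2/(7/64)=4/7$. By Pinsker's inequality, each prediction is at distance at least $\Delta$ from $p$ with probability at least $1/5$. Thus $\mathrm{Reg}_T\ge\frac34\cdot\frac15\,T\Delta^2\ge c\sqrt T$.

*(b)* In period $t>D$, use $\hat f_{t-D}$. By (1), $\mathbb ER_t(\hat f_{t-D})=\mathbb ER_{t-D}(\hat f_{t-D})$. The first $D$ periods contribute loss at most $D$, and every $\phi_t$ is nonnegative.

*(c)* Attach to each covariate an independent uniform index in $\{1,\dots,K\}$. Build the shortlist of Lemma 2 for the functions $\mathbf 1\{\pi(x)=j\}$. Convert each member $g$ into a policy that maximizes $g(x,j)$ over $j$. If this policy differs from $\pi$ at $x$, then $\sum_j|g(x,j)-\mathbf 1\{\pi(x)=j\}|\ge1$. The member selected for $\pi$ therefore disagrees with $\pi$ with probability at most $K\varepsilon_m$.

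The lists use no outcomes, so the proof of Lemma 3 applies with Exp4 as the algorithm. We obtain (6) with $Kd$ in place of $d$ in the first term and $KM$ in place of $M$. Bound $L$ by 1 and take $w$ of order $\max\{(Kd\lambda)^{1/3}T^{2/3},\sqrt{KMT}\}$. If this quantity exceeds $T$, the claimed bound is trivial. ∎

### A.8 Proof of Example 1

Any two sets in the class are nested or disjoint, so no three points are shattered. Averaging $P_{t+1}$ over the uniform letter $\xi_t$ gives $P_t$, so the environment is centered.

Fix $t\ge3$. With probability at least $1/2$, the $s$th letter of $X_s$ differs from $\xi_s$ for every $s<t$. Independently, $Y_{t-2}=Y_{t-1}=1$ with probability $1/16$. Suppose both events occur.

Refitting maximizes $\sum_{s<t}v_s(2Y_s-1)f(X_s)$. Among the past observations, the prefix $\xi_1\cdots\xi_{t-3}$ covers exactly $X_{t-2}$ and $X_{t-1}$, so it scores $v_{t-2}+v_{t-1}$. A function covering at most one observation scores at most $v_{t-1}$. Every maximizer therefore covers two observations $X_s$ and $X_{s'}$ with $s<s'$.

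Their longest common prefix is $\xi_1\cdots\xi_{s-1}$. Hence the maximizer equals 1 on the whole covariate support of $P_t$ and has risk $3/4$. The zero function attains the Bayes risk $1/4$. The expected excess risk is at least $\frac12\cdot\frac1{16}\cdot\frac12=\frac1{64}$. ∎

### A.9 Proof of Example 2

Fix a learner and $\varepsilon>0$. For each $t\le T$, color every $t$-element subset of $\mathbb N$ by the learner's expected predictions, rounded to a grid of width $\varepsilon$, for all orderings $x_{1:t}$ of the subset and all labels $y_{1:t-1}$. Applying Ramsey's theorem $T$ times gives an infinite set on which all these colorings are constant. For distinct points of this set, the expected prediction is determined to within $\varepsilon$ by their relative order and the past labels.

Take $2b^T$ points of this set. Identify the lower half with $\{1,\dots,b\}^T$ in increasing lexicographic order, and the upper half with the same strings in decreasing order. The target threshold labels the lower half 1 and the upper half 0.

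In period $t$, let $Y_t$ be a fair coin, and let $U_t$ be uniform among the strings beginning with $\xi_1\cdots\xi_{t-1}$. Let $X_t$ be the copy of $U_t$ in the half labeled $Y_t$. Define $\xi_t$ as the $t$th letter of $U_t$ plus one, modulo $b$. Given the history before $Z_t$, the letter $\xi_t$ is uniform, so $S_t$ has conditional mean zero.

With probability at least $1-T/b$, no addition wraps around, and then $U_1<\dots<U_T$. This event is independent of the labels. On it, $X_t$ lies above all earlier points labeled 1 and below all earlier points labeled 0, whichever value $Y_t$ takes. The two values of $Y_t$ thus lead to expected predictions within $\varepsilon$ of each other.

The expected loss in each period is therefore at least $(1-T/b)(1-\varepsilon)/2$, while $\phi_t=0$. Letting $b\to\infty$ and $\varepsilon\to0$ proves the claim. ∎
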